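\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Low congestion online routing is equivalent to\\ online prediction of graph labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fakcharoenphol and Kijsirikul showed that an online routing algorithm
with congestion $\alpha$ gives an online predictor of vertex labels
that errs at most $\alpha$ times per unit of cut size. We prove the
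converse. On every graph with edge capacities, the best congestion of
splittable online routing and the best number of mistakes per unit of
cut size agree up to a universal constant. Both are given, up to a
constant, by a formula involving packing numbers of metrics on the
graph.

The proof constructs in polynomial time a router whose worst-case
congestion is within a constant of the best possible on the given
graph. Earlier methods lose a factor of $\log n$. It follows that an
optimal mistake rate, up to a constant, is attained by copying the label
of an earlier vertex that is chosen without looking at any label. The
same rule works for labels in any metric space.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge
capacities $w_e>0$, and let $\ell:V\to\{0,1\}$ be a hidden labeling.
Vertices $v_1,v_2,\ldots$ arrive one at a time. A predictor guesses
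$\ell(v_i)$ and is then told its value. The guess for $v_1$ is not
counted. Write $\cut(\ell)$ for the total capacity of the edges whose
ends have different labels. The \emph{mistake rate} $\sigma(G)$ is the
infimum of the numbers $\sigma$ for which some predictor makes at most
$\sigma\cdot\cut(\ell)$ mistakes in expectation, for every labeling and
every sequence. The predictor may use randomness and unlimited
computation.

The first bounds for this problem came from the perceptron with a
Laplacian kernel~\cite{HPW,HP}. Later algorithms use a path through the
graph~\cite{HLP}, $p$-seminorms~\cite{HL}, random spanning
trees~\cite{CGVZ}, and the Ising model~\cite{HPG}. Optimal or nearly
optimal algorithms are known for trees~\cite{CGV,VCGZ}. We compare with
earlier results in Section~\ref{sect:comparison}.

Our starting point is the approach of Fakcharoenphol and
Kijsirikul~\cite{FK}, who used a routing problem of Awerbuch and
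Azar~\cite{AA}. When $v_i$ arrives, with $i\ge2$, a \emph{router} must
send one unit of flow from $v_i$ to $\{v_1,\ldots,v_{i-1}\}$. We allow
the unit to be split among several paths. Equivalently, the router may
pick a path at random and is charged for expected loads. It has
\emph{congestion} $\alpha$ if, on every sequence, each edge $e$ carries
total load at most $\alpha w_e$. Let $\alpha(G)$ be the infimum over all
routers. Copying the label at the far end of the path can fail only if
the path crosses the cut, so $\sigma(G)\le\alpha(G)$~\cite{FK}.

The paper~\cite{FK} ends by asking whether better routing gives better
mistake bounds, for adversarial lower bounds, and for an optimal
algorithm on general graphs. There are reasons to doubt that routing can
reach this goal. A predictor learns from the labels, while a router
never sees them. Moreover, a predictor must do well only on cuts, while
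a router must do well on every edge, and for multicommodity flows these
two requirements can differ by a factor of order $\log n$~\cite{LR}. We
show that routing nevertheless loses only a constant factor.

For a finite set $X$ with a pseudometric $d$, let $\pack(X,r)$ be the
largest number of points with pairwise distances greater than $r$. Put
\[
\mass(X,d)=\int_0^\infty\bigl(\pack(X,r)-1\bigr)\,dr,
\qquad
\gamma(G)=\sup_{d}\ \frac{\mass(V,d)}{\sum_{uv\in E}w_{uv}\,d(u,v)},
\]
where the supremum is over nonzero pseudometrics on $V$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that every connected graph with
capacities satisfies
\[
\sigma(G)\le\alpha(G)\le C\,\sigma(G)
\qquad\text{and}\qquad
\tfrac12\,\gamma(G)\le\alpha(G)\le C\,\gamma(G).
\]
For rational capacities, a router with congestion $O(\alpha(G))$ can be
constructed and run in polynomial time.
\end{theorem}

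The lower bound $\gamma(G)/2$ also holds for routers that know the whole
sequence in advance. So in the worst case, neither seeing the labels nor
routing with knowledge of the future gains more than a constant factor
over online routing.

Section~\ref{sect:reduction} reduces Theorem~\ref{thm:main} to two
statements. Section~\ref{sect:adversary} proves the first by
constructing an adversary, and Section~\ref{sect:router} proves the
second by constructing a router. Section~\ref{sect:mistake} gives the
resulting mistake bound, including the case of non-binary labels. All
constants in $O(\cdot)$ are universal. They are very large, and we have
not tried to reduce them. Logarithms are to base $2$ unless indicated.

\section{Reduction to two conditions}
\label{sect:reduction}

A \emph{network} of $G$ consists of a partition $X$ of $V$, a metric $d$
on $X$, and a \emph{root} $\rho\in X$. We call the elements of $X$
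points and the pairs of points edges. For an edge $e$, $w_e$ is the
total capacity between its two parts and $d_e$ is their distance. For
$S\subseteq X$, let $w(\partial S)$ be the capacity of the edges with
exactly one end in $S$, and let
\[
\vol(S)=\sum_{e\subseteq S}w_ed_e .
\]
An edge \emph{meets} $S$ if it has an end in $S$. The network is
\emph{balanced} if
\begin{equation}\label{eq:balanced}
\vol(S)\le4\,w(\partial S)\diam(S)
\qquad\text{for all nonempty }S\subseteq X\setminus\{\rho\}.
\end{equation}
Since $\pack(X,r)$ is nonincreasing in $r$, for $b>1$ we have
\begin{equation}\label{eq:scales}
\frac{\mass(X)}{b-1}\le\sum_{j\in\mathbb Z}b^j\bigl(\pack(X,b^j)-1\bigr)
\le\frac{b\,\mass(X)}{b-1}.
\end{equation}

A \emph{chain} is a nested family of distinct nonempty proper subsets of
$V$. We call $G$ \emph{thick} if the following two conditions hold.
\begin{itemize}
\item[(T1)] Every nonempty proper $S\subset V$ has $w(\partial S)\ge1$,
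  and a chain whose members all satisfy $w(\partial S)\le k$ has at most
  $2^k$ members.
\item[(T2)] Every balanced network $X$ of $G$ has $\mass(X)\le\vol(X)$.
\end{itemize}

\begin{lemma}\label{lem:easy}
We have $\gamma(G)\le2\alpha(G)$. If $\gamma(G)\le1/4$, then $G$ is
thick.
\end{lemma}
\begin{proof}
Given $d$, request the vertices in farthest-first order~\cite{Gon}, and
let $d_i$ be the distance from $v_i$ to the earlier vertices. If exactly
$k$ of the $d_i$ exceed $r$, then all vertices are within $r$ of the
first $k+1$, so $\pack(V,2r)\le k+1$. Hence $\mass(V,d)\le2\sum_id_i$.
Every path used for $v_i$ has length at least $d_i$, so a routing with
congestion $\alpha$ has $\sum_id_i\le\alpha\sum_ew_ed_e$. This proves
the first claim, even if the router knows the sequence.

Now let $\gamma(G)\le1/4$. The metric of a network is a pseudometric on
$V$, which gives (T2). The cut pseudometric of $S$ has mass $1$, so
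$w(\partial S)\ge4$. The sum of the cut pseudometrics of a chain with
$N$ members is a line with $N+1$ equally spaced points. Its mass is
$\sum_{i\le N}\lfloor N/i\rfloor\ge(N/2)\ln N$. Thus
$(N/2)\ln N\le Nk/4$, and $N\le2^k$.
\end{proof}

The next two sections prove the following theorems. Let
$\Lambda=2^{131}$.

\begin{theorem}\label{thm:adversary}
If $\sigma(G)<1/\Lambda$, then $G$ is thick.
\end{theorem}

\begin{theorem}\label{thm:router}
If $G$ is thick, then $\alpha(G)=O(1)$.
\end{theorem}

Multiplying all capacities by $t$ divides each of $\sigma,\alpha,\gamma$
by $t$. Taking $t=2\Lambda\sigma(G)$ makes $G$ thick, and so does taking
$t=4\gamma(G)$. Hence these theorems and Lemma~\ref{lem:easy} give the
inequalities in Theorem~\ref{thm:main}. The running time is treated in
Section~\ref{sect:mix}.

\section{Lower bound for prediction}
\label{sect:adversary}

The adversary labels the points by comparing a random function $F$ with
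a threshold. Integrated over thresholds, the cut size is
$\sum_{yz}w_{yz}|F(y)-F(z)|$. We want each ball of a packing, at every
scale, to cause mistakes in proportion to its radius. Adding a new
function for each scale would charge the same edges many times. Instead
we keep $F$ almost $1$-Lipschitz and reuse its slope. The next lemma
creates slope where it is missing, using cones as in McShane's extension
formula~\cite{McS}.

\begin{lemma}\label{lem:slope}
Let $f$ be $1$-Lipschitz on a metric space containing points
$p_1,\ldots,p_N$ with $d(p_i,p_k)\ge s|i-k|$. There is a $1$-Lipschitz
function $f'$ with $|f'-f|\le s$ and
\[
\sum_{i<N}|f'(p_{i+1})-f'(p_i)|\ge s(N-1)/16 .
\]
\end{lemma}
\begin{proof}
Let $A$ be the same sum for $f$. If $A\ge s(N-1)/16$, take $f'=f$.
Otherwise let $f'$ be the pointwise minimum of $f$ and the functions
$f(p_i)-s/2+d(p_i,\cdot)$ for odd $i$. It is $1$-Lipschitz and lies
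between $f-s/2$ and $f$.

Call $k$ \emph{steep} if $|f(p_k)-f(p_i)|>s|i-k|/2$ for some $i$. To
count those with $i>k$, take the smallest one, discard the indices
$k,\ldots,i-1$, and repeat. Each round accounts for at least $s/2$ per
discarded index in its own terms of $A$. So there are at most $2A/s$
such indices, and at most $4A/s$ steep indices in all.

If $k$ is even and not steep, then $f'(p_k)=f(p_k)$, while
$f'(p_{k-1})\le f(p_{k-1})-s/2$. The sum for $f'$ is therefore at least
\[
\bigl(\lfloor N/2\rfloor-4A/s\bigr)\,s/2-A\ \ge\ s(N-1)/4-3A\ \ge\ s(N-1)/16 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adversary}]
Fix a predictor with at most $\cut(\ell)/\Lambda$ expected mistakes. It
never errs on a constant labeling. Asking for a vertex outside $S$ and
then one inside $S$ therefore shows that
\begin{equation}\label{eq:mincut}
w(\partial S)\ge\Lambda\qquad\text{for every nonempty proper }S.
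\end{equation}
Given a chain as in (T1) with $N$ members, let $q=\lfloor\log N\rfloor$
and label by the indicator of a random one of $2^q$ members. After a
first question outside the chain, binary search asks $q$ questions whose
answers are fair coins (cf.~\cite{Lit}). So $q/2\le k/\Lambda$. Since
$k\ge\Lambda$, this gives $N\le2^k$ and proves (T1).

For (T2), fix a balanced network $X$ and write $\vol=\vol(X)$. The
predictor also works on $X$, by asking for one representative of each
part. Write $B(x,t)$ for the closed ball.

\step{Step 1: rings.}
For each $r=2^j$ take $\pack(X,r)$ points with pairwise distances
greater than $r$. Remove one, so that none of the others is within $r/2$
of $\rho$. Call the resulting pairs $(x,r)$ \emph{sites}, and call $r$
the radius of the site. Fix any finite collection of sites, and let $M$
be the sum of their radii. By~\eqref{eq:scales} it suffices to prove
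$M\le\vol$.

For a site $(x,r)$ and $t\in[r/8,r/4)$ put
\[
Y(t)=\sum_{e\text{ meets }B(x,t)}w_e\min(d_e,r).
\]
By~\eqref{eq:mincut},
$Y(t)\ge\int_0^tw(\partial B(x,\tau))\,d\tau\ge2^{128}r$. Let
$c_a=2^{2^a}$, and give $t$ the \emph{class} $a\ge7$ for which
$c_a\le Y(t)/r<c_a^2$. The values of $t$ in one class form an interval
$[t_0,t_0+D)$, which we call a \emph{ring} of the site.

Discard the rings with $D<r/c_a$. This loses at most $r/16$ of the total
width $r/8$ at each site. Then keep only the classes in one residue
modulo $3$, chosen so that the remaining rings satisfy
\begin{equation}\label{eq:width}
\sum_{\text{rings}}D\ge M/48 .
\end{equation}
For a ring of class $a$ and radius $r$ we use the parameters
\[
c=c_a,\qquad m=4^a,\qquad s=r/c^4,\qquad u=r/c^8,\qquad\delta=2^{-m}r .
\]
Its \emph{territory} is $\{y:d(x,y)<t_0+D\}$. By the definition of class,
\begin{equation}\label{eq:territory}
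\sum_{e\text{ meets the territory}}w_e\min(d_e,r)<c^2r .
\end{equation}
Choose $\theta$ uniformly modulo the largest $m$ that occurs. A ring of
radius $2^j$ is \emph{on} if $j\equiv\theta\pmod m$. This has
probability $1/m$.

\step{Step 2: a path across each ring.}
An edge meeting the territory of a ring is \emph{bad} for that ring if
it is longer than $\delta$, or if it meets the territory of a ring of
smaller class with radius in $(\delta,r]$. Let $b$ be the sum of
$w_e\min(d_e,r)$ over the bad edges. For every $\theta$ and $a$,
\begin{equation}\label{eq:bad}
\sum_{\text{on rings of class }a}b\ \le\ 6\vol+4c_a^{1/4}M .
\end{equation}
Indeed, an edge meets at most two territories of a given class and
radius. The sum of $\min(d_e,2^j)$ over $j\equiv\theta\pmod m$ with
$2^{j-m}<d_e$ is at most $3d_e$, which gives the first term. For the
second, a site of radius $r'$ satisfies $2^{j-m}<r'\le2^j$ for just one
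$j\equiv\theta\pmod m$. By~\eqref{eq:territory}, the edges of length at
most $2^{j-m}$ that meet its territories of smaller class have
$\sum w_ed_e\le\sum_{a'\le a-3}c_{a'}^2r'\le2c_a^{1/4}r'$.

Fix a ring. If $B(x,t_0)\subseteq S\subseteq B(x,t_0+D/3)$,
then~\eqref{eq:balanced} gives
\[
cr\le Y(t_0)\le\vol(S)+r\,w(\partial S)\le3r\,w(\partial S).
\]
So there is a flow of value $c/3$ from $B(x,t_0)$ to the complement of
$B(x,t_0+D/3)$. A random path of this flow, stopped when it first leaves
the latter ball, uses $e$ with probability at most $3w_e/c$. By Markov's
inequality and~\eqref{eq:territory}, some such simple path has
\begin{equation}\label{eq:beta}
\sum_{e}\min(d_e,r)\le9cr,
\qquad
\beta:=\sum_{e\text{ bad}}\min(d_e,r)\le9b/c,
\end{equation}
where both sums are over its edges.

Remove the last point of the path. Divide the rest into consecutive
subpaths, called \emph{pieces}, ending each as soon as its length
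reaches $s$. Consecutive pieces share an end, and there are at most
$10c^5$ pieces. Let $K_1,\ldots,K_q$ be a shortest sequence of pieces
that leads from the first piece to the last and has
$d(K_l,K_{l+1})\le u$ for all $l$. By minimality,
\begin{equation}\label{eq:apart}
d(K_l,K_{l'})>u\qquad\text{if }|l-l'|\ge2 .
\end{equation}
Write $\osc(f,K)=\max_Kf-\min_Kf$.

\smallskip\noindent
\emph{Claim. If $f$ is $1$-Lipschitz on a set containing
$B(x,t_0+D/3)$, then there is a $1$-Lipschitz $f'$ on that set with
$|f'-f|\le s$ and $\sum_l\osc(f',K_l)\ge D/300-\beta$.}
\smallskip

To prove this, let $\pi=d(x,\cdot)$, and let
$I_i=[t_0+2is,\,t_0+(2i+1)s)$ for $1\le i\le\lfloor D/(6s)\rfloor-1$.
Consider the first $K_l$ on which $\pi$ takes a value at least
$t_0+2is$. If there is none, the removed last edge jumps over $I_i$.
Otherwise $\pi$ also takes a value below $t_0+2is+u$ on $K_l$. So either
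an edge of $K_l$ jumps over $I_i$, or $K_l$ has a point with
$\pi\in I_i$, and in that case we select one such point. An edge that
jumps over $k\ge1$ of these intervals is bad and has $\min(d_e,r)\ge ks$.
The selected points $p_1,\ldots,p_N$ therefore satisfy
\[
s(N-1)\ge D/6-3s-\beta,\qquad d(p_i,p_k)\ge s|i-k| .
\]
They come from pieces with nondecreasing indices. At most two come from
one piece, because a piece without its last point is shorter than $s$.
Let $f'$ be given by Lemma~\ref{lem:slope}. Then
\[
s(N-1)/16\le\sum_i|f'(p_{i+1})-f'(p_i)|\le3\sum_l\osc(f',K_l)+qu .
\]
Since $s\le D/c^3$ and $qu\le10D/c^2$, the claim follows.

\step{Step 3: random sets.}
Independently for each ring, choose $\tau$ uniformly in
$[t_0+2D/3,t_0+D)$ and $\tau'$ uniformly in $[0,u/2)$. The \emph{sets}
of the ring are
\[
\Omega=B(x,\tau),\qquad Z_l=\{y:d(y,K_l)\le\tau'\}\quad(1\le l\le q).
\]
They lie in its territory. By~\eqref{eq:apart}, the $Z_l$ with $l$ of
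one parity are disjoint. Say that a set \emph{splits} $Q$ if it contains
some but not all points of $Q$. The probability that some set of the
ring splits a given $Q$ is at most
\begin{equation}\label{eq:split}
(3/D+2q/u)\diam(Q)\le c^{14}\diam(Q)/r .
\end{equation}
In the same way,~\eqref{eq:territory} gives
\begin{equation}\label{eq:boundaries}
\E\,w(\partial\Omega)\le3c^3,\qquad\E\sum_lw(\partial Z_l)\le c^{16}.
\end{equation}

Order the on rings by decreasing radius, and by decreasing class among
equal radii. An on ring is \emph{active} if no set of an earlier on ring
splits its ball $B(x,r/4)$. We show that
\begin{equation}\label{eq:active}
\Pr[\text{active}\mid\text{on}]\ge1/2 .
\end{equation}
Let the ring have class $a$ and radius $2^j$. For each $j'\ge j$, at
most one site $(x',2^{j'})$ has $B(x',2^{j'}/4)$ intersecting
$B(x,r/4)$, and for $j'=j$ it is the site of the ring itself. So the
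earlier on rings of class $a'$ that matter have distinct radii, each at
least $2^{j+g}$, where $g$ is as follows. If $a'\le a$, then $g=4^{a'}$.
If $a'>a$, and hence $a'\ge a+3$, then $g$ is uniform among the
multiples of $4^a$ in $[0,4^{a'})$.

When $g\ge16\cdot2^{a'}$, the rings of class $a'$ split the ball with
probability at most $2c_{a'}^{14}2^{-g}\le1/c_{a'}$,
by~\eqref{eq:split}. The event $g<16\cdot2^{a'}$ is impossible for
$a'\le a$. Otherwise it has probability at most
$16\cdot2^{-a'}+4^{a-a'}$. Summing over $a'\ge7$
proves~\eqref{eq:active}.

\step{Step 4: the labeling.}
Start with $F=0$ and process the active rings in order, as follows.
\begin{enumerate}
\item Replace $F$ on $\Omega$ by the function $f'$ of the Claim.
\item Choose a parity for which the pieces $K_l$ of that parity satisfy
  $\sum\osc(F,K_l)\ge D/600-\beta/2$.
\item For each such piece in turn, draw $\xi$ uniformly from
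  $\{0,\ldots,2^{m/2}-1\}$ and add $8\delta\xi$ to $F$ on $Z_l$.
\end{enumerate}
Note that $8\delta\xi\le r/c^{17}$. Give $\Omega$ the amplitude $s$ and
each $Z_l$ the amplitude $r/c^{17}$. By induction, $|F(y)-F(z)|$ is at
most $d(y,z)$ plus the amplitudes of the processed sets that separate
$y$ from $z$. In particular, $F$ is $1$-Lipschitz on $\Omega$ when an
active ring is reached, so the Claim applies.

For $t\in\mathbb R$, let $\ell_t$ be the indicator of $\{F>t\}$ for the
final $F$. By~\eqref{eq:boundaries},
\begin{equation}\label{eq:energy}
\E\int\cut(\ell_t)\,dt=\E\sum_{yz}w_{yz}|F(y)-F(z)|
\le\vol+\sum_{\text{rings}}4r/c\le\vol+M .
\end{equation}

\step{Step 5: the questions.}
Fix $t$. The adversary first asks for $\rho$, where $F=0$. It then goes
through the chosen pieces in the order in which they were processed. For
a piece $K$ with draw $\xi$, let $f$ be the function just before that
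draw. On $K$ it equals the $1$-Lipschitz function $f'$.

There is one round for each of the $m/2$ bits of $\xi$, starting with
the most significant. In a given round, let $k$ be the integer that
agrees with $\xi$ on the earlier bits, has a $1$ in the current
position, and has zeros afterwards. Thus the current bit is $1$ exactly
when $\xi\ge k$. Put $z=t-8\delta(k-\frac12)$. If some edge of $K$ that
is not bad has an end $y$ with $|f(y)-z|\le\delta$, the adversary asks
for the first such $y$. Otherwise it skips the round.

We check that $\ell_t(y)$ equals the current bit. Just after the draw,
$F(y)-t$ is at least $3\delta$ if the bit is $1$, and at most $-3\delta$
otherwise. The other chosen pieces of the ring do not change $F(y)$. A
later on ring with radius in $(\delta,r]$ either has the same class and
radius, and then a disjoint territory, or has smaller class, and then
its territory avoids $y$ by the definition of bad edges. A ring of
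radius $r'\le\delta$ and class $a'$ changes $F(y)$ by at most
$r'/c_{a'}$. For each $r'$ and $a'$ at most one such ring affects $y$,
so these changes total at most $\delta$. This proves the assertion.

Consequently the current question, and all earlier questions and
answers, are determined by $t$, $\theta$, the random sets, and the
earlier bits. The predictor errs on each question with probability
$1/2$.

A round has a question whenever $z$ lies between $\min_Kf$ and $\max_Kf$
and is not between the values of $f$ at the ends of a bad edge of $K$.
Neither $f$ nor $k$ depends on $t$. So the set of such $t$ has measure
at least $\osc(f,K)$ minus the length of the bad edges of $K$.
Integrated over $t$, an active ring thus causes at least
$(m/4)(D/600-2\beta)$ expected mistakes.

\step{Step 6: conclusion.}
By~\eqref{eq:width}, \eqref{eq:bad}, \eqref{eq:beta}
and~\eqref{eq:active}, the expected number of mistakes, integrated over
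$t$, is at least
\[
\sum_{\text{rings}}\frac D{4800}
-\sum_{a\ge7}\frac{9\cdot4^a}{2c_a}\bigl(6\vol+4c_a^{1/4}M\bigr)
\ \ge\ \frac M{230400}-10^{-7}(\vol+M).
\]
The labeling and the questions do not depend on the predictor's guesses.
By~\eqref{eq:energy}, the same quantity is therefore at most
$(\vol+M)/\Lambda$. It follows that $M\le\vol$.
\end{proof}

\section{Congestion bound}
\label{sect:router}

Throughout this section $G$ is thick. For any given metric $d$ on $V$,
we construct a router whose worst-case loads have total $d$-cost
$O(\sum_ew_ed_e)$. We do this first for balanced networks and then in
general. Finally we mix the routers for several metrics.

\subsection{Routing on trees}

The following lemma is a weighted form of the $O(\log n)$ bound for
trees~\cite{AA,CF}. As in~\cite{HLP}, the proof uses a tour that
traverses every edge twice.

\begin{lemma}\label{lem:tree}
Give the edges of a tree weights $\kappa_e\in(0,1]$ such that every
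simple path has weight at most $2$. Then there is a deterministic router
that uses each edge $e$ at most $8\log(2/\kappa_e)$ times.
\end{lemma}
\begin{proof}
Repeated requests get the empty path. Let $T'$ be the subtree spanned by
the requests so far. We maintain a family of simple paths, with both
ends at requests, that contains each edge of $T'$ exactly twice.
Initially it consists of the one-vertex path at the first request. Each
occurrence of an edge has a counter $n_e$. The \emph{excess} of a path
is $\sum_e\kappa_e((3/2)^{n_e}-1)$, and we keep it at most $4$.

For a new request $v$, let $Q$ be the path from $v$ to $T'$, ending at
$z$. Take a path of the family through $z$ and cut it at $z$ into two
paths. Extend both by $Q$, with counters $0$. Route $v$ along the one
with smaller excess and increment its counters. Its excess was at most
$2$, and becomes at most $\frac32\cdot2+\frac12\cdot2=4$. Hence $e$ is
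used at most $2\log_{3/2}(1+4/\kappa_e)\le8\log(2/\kappa_e)$ times.
\end{proof}

\subsection{Routing on balanced networks}

A \emph{link} is a pair $e$ of points together with a weight
$\kappa_e\in(0,1]$. Its \emph{cost} is $d_e\log(2/\kappa_e)$.

\begin{lemma}\label{lem:links}
In a balanced network $X$ of a thick graph, there is a set of links of
total cost $O(\vol(X))$ in which every point has a walk to $\rho$ of
weight at most $1$.
\end{lemma}

A shortest-path tree for these weights satisfies the hypothesis of
Lemma~\ref{lem:tree}. So $X$ has a router whose load bounds have total
$d$-cost $O(\vol(X))$.

The proof starts from a hierarchy of nets, in which each node is linked
to the next scale. This is too expensive where many scales lie below one
node. There, however, all nearby cuts are large, and we can replace
several scales at once by a cheap Steiner tree.

\begin{proof}
Assume $|X|\ge2$ and write $\vol=\vol(X)$. For nonempty
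$S\subseteq X\setminus\{\rho\}$, merge $X\setminus S$ into one point of
$S$ and make that point the root. The result is a balanced network on
$S$, of volume at most $\vol(S)+w(\partial S)\diam(S)$. So (T2) gives
\begin{equation}\label{eq:localmass}
\mass(S)\le5\,w(\partial S)\diam(S).
\end{equation}

\step{Step 1: a hierarchy and a measure.}
Let $r_j=4^j$, and let $j_0$ be the largest $j$ for which $r_j$ is below
the minimum distance. Put $N_j=X$ for $j\le j_0$. For $j>j_0$, let $N_j$
be a maximal subset of $N_{j-1}$ that contains $\rho$ and has pairwise
distances greater than $r_j$. Stop at the first $j_1$ with
$N_{j_1}=\{\rho\}$.

A \emph{node} is a pair $B=(x,j)$ with $x\in N_j$. It has center $x$ and
scale $j$, and we put $r_B=r_j$. The parent of $(x,j-1)$ is $(x,j)$ if
$x\in N_j$, and otherwise a node of scale $j$ with center within $r_j$
of $x$. We also view a node as the set of points below it. This set
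contains the center and has diameter at most $3r_B$. Let $B_j(v)$ be the
node of scale $j$ containing $v$. By~\eqref{eq:scales}, (T2) and
$|N_{j_1-1}|\ge2$,
\begin{equation}\label{eq:nodes}
\sum_Br_B\le9\mass(X)\le9\vol .
\end{equation}

Let $g_B$ be $r_B$ plus the sum of $w_ed_e$ over the edges that meet $B$
and have $r_B/4<d_e\le r_B$. Let $L_B$ be the sum of $g$ over $B$ and
its descendants. The top node has $L\le11\vol$. If $A_B$ is the sum of
$w_ed_e$ over all edges meeting $B$ with $d_e\le r_B$, then
\[
A_B\le L_B\le\tfrac43r_B+\tfrac43\mass(B)+2A_B .
\]
Together with (T1), \eqref{eq:balanced} and~\eqref{eq:localmass}, this
gives
\begin{equation}\label{eq:largecuts}
L_B\le18\,w(\partial S)\max(\diam S,\,r_B)
\qquad\text{whenever }B\subseteq S\subseteq X\setminus\{\rho\}.
\end{equation}

Define a measure $\nu$ on $X$ as follows. The top node has $\nu=L$, and
each node divides its measure among its children in proportion to their
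values of $L$. Put
\[
\mu_B=r_B/\nu(B),\qquad t_B=L_B/\nu(B),\qquad y_B=\log(1/\mu_B).
\]
The top node has $t=1$. A child $B'$ of $B$ has
$t_{B'}=t_B-g_B/\nu(B)\le t_B-\mu_B$ and $\mu_B\le4\mu_{B'}$. Therefore
\begin{equation}\label{eq:pathsum}
\sum_{i\le j}\mu_{B_i(v)}\le t_{B_j(v)}\le1\qquad\text{for all }v,j .
\end{equation}

\step{Step 2: levels and ports.}
A node has \emph{level} $0$ if $y_B<64$. Otherwise its level is the
power of two $h$ with $64h\le y_B<128h$. Let $H\ge1$ be the least power
of two that is at least the level of every node of scale $\ge j_0$.
Choose $\theta$ uniformly modulo $H$. Below, $h$ ranges over
$1,2,4,\ldots,H$.

An \emph{$h$-terminal} is a node $B'$ whose scale is congruent to
$\theta$ modulo $h$, with $L_{B'}\ge2^{16h}r_{B'}$ and $y_{B'}<130h$. It
has $y_{B'}\ge16h$, since $t_{B'}\le1$. Its scale exceeds $j_0$, since
$L=\frac43r$ at scales up to $j_0$.

Let $B$ have scale $j\ge j_0$ and level $h\ge1$, and let $j'$ be the
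scale in $(j-h,j]$ congruent to $\theta$ modulo $h$. Call $B$
\emph{covered} if some node of scale $j'$ inside $B$ is an $h$-terminal,
and fix one such terminal for $B$. Otherwise call $B$ \emph{uncovered}.
For every $\theta$,
\begin{equation}\label{eq:uncovered}
\sum_{B\text{ uncovered of level }h}r_B\le11\cdot2^{-13h}\vol .
\end{equation}
Since $r_B=\sum_{v\in B}\nu(v)\mu_B$, it suffices to show for each $v$
that $\sum\mu_B\le2^{-13h}$ over such nodes $B\ni v$. Let
$B'=B_{j'}(v)$. Each $B'$ arises from at most $h$ nodes $B$. We have
$y_{B'}\le y_B+2h<130h$, and $B'$ is not an $h$-terminal, so
$t_{B'}<2^{16h}\mu_{B'}$. If $\mu_{B'}>2^{-32h}$, then
$\mu_B\le2^{-32h}\mu_{B'}$, and these $B$ contribute at most
$h2^{-32h}$. Otherwise $t_{B'}<2^{-16h}$. By~\eqref{eq:pathsum} the
values $\mu_{B'}$ of this second kind sum to at most $2^{-16h}$, so the
corresponding $B$ contribute at most $h4^h2^{-16h}$. This
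proves~\eqref{eq:uncovered}.

The \emph{port} of a node is $\rho$ if the node contains $\rho$.
Otherwise it is the center of its fixed terminal if the node is covered,
and its own center if not. The port always belongs to the node.

\step{Step 3: lines through the terminals.}
Fix $h$ and a scale $j\in(j_0,j_1]$ congruent to $\theta$ modulo $h$.
Put $\delta=r_j$ and $R=r_{j+2h}=2^{4h}\delta$. A node of scale $j$ is a
\emph{sink} if it contains $\rho$, or if it is covered and has level at
least $4h$. Any other node of scale $j$ is \emph{light} if $y_B<8h$, and
\emph{middle} otherwise. The $h$-terminals of scale $j$ that avoid
$\rho$ are middle; in this step we call them just terminals. Let $q$ be
the number of middle nodes, and put
\[
W_{h,j}=\delta q+2^{-12h}\Bigl(\sum_{B\text{ light}}L_B
+\sum_{e:\,d_e>\delta}w_e\min(d_e,R)\Bigr).
\]
A \emph{line} is a sequence of centers of terminals, possibly followed
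by the port of a sink, of total length at most $R$. It is \emph{closed}
if it ends at a sink and \emph{open} otherwise. We call $h$ its level
and $j+2h$ its \emph{exit scale}.

\smallskip\noindent
\emph{Claim. There is a family of lines that contains each terminal
center exactly once, has total length $O(W_{h,j})$, and has
$O(W_{h,j}/R)$ open lines.}
\smallskip

Let $c=2^{12h}/36$. Contract each middle node to a vertex, and all sinks
to a single vertex $*$. The points of light nodes remain vertices. We
define a multigraph with lengths and values $x_e$, ignoring loops.
\begin{itemize}
\item Among the edges of length at most $\delta$ that meet no light
  node, keep a maximal forest, with lengths $d_e$ and values $1$. It has
  at most $q$ edges.
\item Keep all remaining edges of length at most $R$, that is, those
  that meet a light node or are longer than $\delta$, with lengths $d_e$
  and values $w_e/c$. Call the edges kept so far \emph{ordinary}.
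\item Replace each edge longer than $R$ by edges from both its ends to
  $*$, with length $R$ and value $w_e/c$.
\item Join each vertex $z\ne*$ to $*$ by an \emph{extra} edge of length
  $R$ and value
  \[
  \frac2R\Bigl(3\delta\cdot\mathbf 1[z\text{ is middle}]
  +\sum_{e\ni z\text{ ordinary}}x_ed_e\Bigr).
  \]
\end{itemize}
Since $A_B\le L_B$, the sum of value times length is $O(W_{h,j})$.

Let $S$ be a vertex set that contains a terminal but not $*$. We show
that the edges leaving $S$ have total value at least $1$. For
$t\in[R/2,R]$, let $S_t$ consist of the points of $S$ within distance
$t$ of the center of that terminal. It contains the terminal, so
$w(\partial S_t)\ge c$ by~\eqref{eq:largecuts}. If $S$ has $q_S$ middle
nodes, then $S_t$ splits none of them except for a set of $t$ of measure
at most $3\delta q_S$. For all other $t$, the non-extra edges leaving
$S_t$ have value at least $1$: either a forest edge leaves $S_t$, or all
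of $w(\partial S_t)$ is represented with the factor $1/c$. Each of these
edges either leaves $S$, or is an ordinary edge inside $S$, and an edge
of the latter kind leaves $S_t$ for a set of $t$ of measure at most
$d_e$. Let $x_0$ be the value of the non-extra edges leaving $S$.
Integration gives
\[
R/2\le3\delta q_S+(R/2)\,x_0+\sum_{e\subseteq S\text{ ordinary}}x_ed_e .
\]
So the extra edges leaving $S$ have value at least $1-x_0$, as required.

We now use the following theorem~\cite{AKR,GW}: if nonnegative edge
values give total value at least $1$ to every cut separating a given
vertex set, then one can find in polynomial time a tree containing that
set whose length is at most twice the sum of value times length. We get
a tree of length $O(W_{h,j})$ containing $*$ and the terminals, and we
may assume it has no other leaves.

Split this tree at $*$ into branches. For each branch, list its terminal
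centers in depth-first order. If its edge to $*$ is ordinary, append the
port of the sink at which that edge ends. There are at most $q$
branches, and the degrees of the middle nodes sum to $O(q)$. Passing
through a node costs at most $3\delta$, so the lists have total length
$O(W_{h,j})$. Cut them greedily into lines. Each cut, and each branch
whose edge to $*$ is not ordinary, accounts for length at least $R$.
This proves the claim.

\step{Step 4: the walks.}
Consecutive points on a line of level $h$ are joined by links of weight
$2^{-134h}$. We now define a walk for every point $v$, adding further
links as needed. The walk \emph{visits} nodes of increasing scale by
arriving at their ports, and it stops on reaching $\rho$. It starts by
visiting $B_{j_0}(v)$, whose port is $v$. When it visits a node $B$ of
scale $j$, we maintain
\begin{equation}\label{eq:invariant}
\mu_B\le\mu_{B_j(v)}\qquad\text{and}\qquad d(v,\text{port of }B)\le14r_j .
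\end{equation}

After a visit the walk proceeds to an \emph{exit}. If $B$ has level $0$
or is uncovered, it has its own exit, located at its port, with exit
scale $J=j+1$ and weight $\mu_B$. If $B$ is covered, the walk follows
the line of its terminal to the end. If that line is closed, it ends at
$\rho$ or at the port of a covered sink, and in the latter case the walk
continues along the line of that sink's terminal. Each such change
multiplies the level by at least $4$ and strictly increases the exit
scale. Unless it stops, the walk reaches the end of an open line, of
some level $h'$. This is its exit, with the exit scale $J>j$ of that
line and weight $2^{-134h'}$.

We treat the exits in increasing order of $J$, so that all walks that
reach an exit are known when it is treated. Each exit that is reached
gets one link, with the weight just specified. If $J\ge j_1$, the link
goes to $\rho$ and has length at most $3r_J$. Otherwise, among the nodes
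$B_J(v)$ of the points $v$ whose walks reach the exit, choose one with
smallest $\mu$. The link goes to its port, and all these walks visit it
next. Every such $v$ is within $14r_{J-1}+2r_J=5.5r_J$ of the exit. So
the link has length at most $8.5r_J$, and $v$ is within $14r_J$ of the
new port. Thus~\eqref{eq:invariant} is maintained.

Centers on a line of level $h$ are more than $\delta$ apart, so the line
and its exit have at most $2^{4h}+1\le2^{5h}$ links. The part of the
walk from a covered node $B$ of level $h$ to the next visit therefore
has weight at most $2\cdot2^{-129h}\le\mu_B$. For other nodes this part
has weight $\mu_B$. By~\eqref{eq:invariant} and~\eqref{eq:pathsum}, the
whole walk has weight at most $1$.

\step{Step 5: the cost.}
The exit link of a node of level $0$ costs $O(r_B)$, and that of an
uncovered node of level $h$ costs $O(hr_B)$. By~\eqref{eq:nodes}
and~\eqref{eq:uncovered}, these total $O(\vol)$. By the Claim, the lines
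and their exits cost $O(\sum_{h,j}hW_{h,j})$. We bound the three terms
of $W_{h,j}$ in turn.

A middle node either has $8h\le y_B<256h$, or is uncovered of level at
least $4h$. For a given node the first case holds for at most five
values of $h$, and its scale is congruent to $\theta$ modulo $h$ with
probability $1/h$. So this case contributes $O(\vol)$ in expectation,
by~\eqref{eq:nodes}. The second case contributes $O(\vol)$
by~\eqref{eq:uncovered}.

A light node has $L_B\le\nu(B)<2^{8h}r_B$, so the light nodes contribute
at most $\sum_h9h2^{-4h}\vol$. Finally, for each $e$ and $h$, the sum of
$\min(d_e,r_{j+2h})$ over $j\equiv\theta\pmod h$ with $r_j<d_e$ is at
most $4d_e$. So the last term contributes at most
$\sum_h4h2^{-12h}\vol$. Hence some $\theta$ gives total cost $O(\vol)$.
\end{proof}

\subsection{Routing for an arbitrary metric}

\begin{lemma}\label{lem:metric}
For all positive edge lengths $(\lambda_e)_{e\in E}$, there are a
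randomized router and a vector $(x_e)_{e\in E}$ such that the expected
load on $e$ is at most $x_e$ on every sequence, and
$\sum_e\lambda_ex_e=O(\sum_e\lambda_ew_e)$.
\end{lemma}
\begin{proof}
Let $d$ be the shortest-path metric. A step between any two vertices can
be made along a shortest path. So it suffices to route on pairs of
vertices, with load bounds of total $d$-cost $O(\vol(V))$.

\step{Decomposition.}
Start from the network with points $V$ and any root $\rho$. For a set
$U$ of points let $\rad(U)=\min_{x\in U}\max_{y\in U}d(x,y)$, and call a
minimizing $x$ its center. As long as some $U\not\ni\rho$ satisfies
\begin{equation}\label{eq:violate}
\vol(U)>4\,w(\partial U)\rad(U),
\end{equation}
choose an inclusion-minimal such $U$. Record the network $X_U$ on $U$
obtained by merging everything outside $U$ into the center, which is its
root. Then, in the current network, merge $U$ into its center. When no
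such set remains, record the current network, with center $\rho$.

Every recorded network is balanced, by minimality or by the stopping
rule. The volume of $X_U$ is at most
$\vol(U)+w(\partial U)\rad(U)\le\frac54\vol(U)$. The merge lowers the
volume of the current network by at least $\frac34\vol(U)$. Hence the
recorded networks have total volume at most $\frac53\vol(V)$.

From now on, view each chosen $U$ as a set of original vertices. These
sets, together with $V$ and the singletons, form a laminar family. Each
member has a center in it, and the points of $X_U$ are the centers of
the children of $U$. The last recorded network is $X_V$. For each $X_U$
we run the router given by Lemmas~\ref{lem:tree} and~\ref{lem:links},
called the \emph{local router} of $U$. It receives the center of a child
when that child gets its first request.

\step{Legs.}
Let $v$ be a new request, and let $\{v\}=U_0\subset\cdots\subset U_k$ be
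the members containing $v$ and no earlier request. The \emph{leg} of $v$
is the path through their centers, with repetitions omitted.

Consider a step of the leg from the center of $U_{i-1}$ to a different
center of $U_i$. Let $\phi_i$ be the value of a maximum flow between
these points in $X_{U_i}$. Whenever this step is used, we follow a
random path of that flow. A minimum cut gives a set $S_i\subset V$ with
$U_{i-1}\subseteq S_i\subsetneq U_i$ and $w(\partial S_i)=\phi_i$. These
sets form a chain. By (T1), the $p$-th smallest $\phi_i$ is at least
$\max(1,\log p)$, so
\begin{equation}\label{eq:leg}
\sum_i4^{-\phi_i}\le1 .
\end{equation}
On the leg we run the router of Lemma~\ref{lem:tree}, with weights
$4^{-\phi_i}$ and first request $v$. It uses step $i$ at most $24\phi_i$
times.

\step{The router.}
Every point that has been requested on a leg stores a walk to an actual
request. Initially $v$ stores the empty walk on its own leg. Repeated
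requests get the empty path. A new request $v$, other than the first, is
routed as follows.
\begin{enumerate}
\item Let $P_1$ run along the leg of $v$ to the center of $U_k$.
\item Give this center to the local router of the parent of $U_k$. It
  returns a path $P_2$ to the center $z$ of a child $U'$ that contains
  an earlier request.
\item The point $z$ lies on the leg of the first request in $U'$. Give
  $z$ to the router of that leg. It returns a path $P_3$, possibly
  empty, to a point $z'$ already requested on that leg.
\item Route $v$ along $P_1P_2P_3$, followed by the walk stored at $z'$.
\item On that leg, store the reverse of $P_1P_2P_3$ at $z'$, and the
  reverse of $P_1P_2$ at $z$.
\end{enumerate}
Each stored walk is used at most once. So the total load is at most
three times the load of all the walks $P_1P_2P_3$.

The paths $P_2$ obey the load bounds of the local routers. Each $X_U$
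carries a step of at most one leg, namely that of the first request in
$U$. If its flow has value $\phi$, then the paths $P_1$ and $P_3$ use
this step at most $1+24\phi\le25\phi$ times. This puts expected load at
most $25w_e$ on each edge $e$ of $X_U$. These bounds do not depend on
the sequence, and their total cost is
$O(\sum_U\vol(X_U))=O(\vol(V))$.
\end{proof}

\subsection{Mixing the routers}
\label{sect:mix}

\begin{proof}[Proof of Theorem~\ref{thm:router}]
We use multiplicative weights, as in~\cite{GK,Rac}. Let $C_0$ be the
constant in Lemma~\ref{lem:metric}. Start with $z_e=0$ for $e\in E$. In
each round, apply the lemma to $\lambda_e=\exp(z_e)/w_e$, obtaining a
router and a vector $x$. Give this router the weight
$p=1/\max_e(x_e/w_e)$, and add $px_e/w_e$ to each $z_e$. Stop when
$Z=\max_ez_e$ is at least $2\ln|E|+1$. Every round raises some $z_e$ by
$1$, so there are $O(|E|\log(2|E|))$ rounds.

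Since $\exp(t)\le1+2t$ on $[0,1]$, a round multiplies $\sum_e\exp(z_e)$
by at most $1+2C_0p$. If $P$ is the sum of the weights, then
$Z\le\ln|E|+2C_0P$, and so $Z/P\le4C_0$. Choose one of the routers with
probability proportional to its weight. The expected load on $e$ is at
most $w_ez_e/P\le4C_0w_e$.
\end{proof}

It remains to check the running time in Theorem~\ref{thm:main}. We may
round the lengths $\lambda_e$ to powers of two, at the price of a
constant factor. The number of scales between $j_0$ and $j_1$, the
number $H$, and all bit lengths are then polynomial in the input size.
We try every $\theta$.

To find a set satisfying~\eqref{eq:violate}, try each center $x$ and
radius $r$, and minimize the submodular function
$4r\,w(\partial U)-\vol(U)$ subject to
$x\in U\subseteq B(x,r)\setminus\{\rho\}$. Repeating this search inside
$U$ with one point removed yields a minimal such set. The other steps
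are maximum flows, shortest paths and approximate Steiner trees.

Finally, we must scale the capacities so that $G$ is thick. Let $\phi$
be the minimum cut of $G$. Routing every request to the first by a
maximum flow shows that $1/\phi\le\gamma(G)\le2n/\phi$. Try the factors
$2^i/\phi$ for $0\le i\le\log n+4$. Discard a factor if the cost bound
in Lemma~\ref{lem:metric} fails, or if~\eqref{eq:leg} fails for the
longest possible leg of some vertex. Every surviving run gives valid
load bounds, and we keep the best. Some factor lies in
$[4\gamma(G),8\gamma(G)]$. By Lemma~\ref{lem:easy} it survives, and it
gives congestion $O(\gamma(G))=O(\alpha(G))$. This completes the proof
of Theorem~\ref{thm:main}.

\section{Mistake bound}
\label{sect:mistake}

We now combine Theorem~\ref{thm:main} with the copying rule
of~\cite{FK}.

\begin{theorem}\label{thm:predict}
For every graph $G$ with rational capacities there is a randomized
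polynomial-time rule that, given only $v_1,\ldots,v_i$, chooses an
earlier vertex $u_i$ with the following property. For every metric space
$(L,\Delta)$ and every labeling $\ell:V\to L$,
\[
\E\sum_{i\ge2}\Delta\bigl(\ell(u_i),\ell(v_i)\bigr)
\le O(\sigma(G))\sum_{uv\in E}w_{uv}\,\Delta\bigl(\ell(u),\ell(v)\bigr).
\]
If $|L|\ge2$, no predictor satisfies such a bound with a factor below
$\sigma(G)/2$. For any set of labels there is also a deterministic
polynomial-time predictor with at most $O(\sigma(G))\cdot\cut(\ell)$
mistakes.
\end{theorem}
\begin{proof}
Let $u_i$ be the end of the path chosen by the router of
Theorem~\ref{thm:main}. By the triangle inequality, the loss in round
$i$ is at most the sum of $\Delta(\ell(u),\ell(v))$ over the edges of
that path. Summing over $i$ gives the bound.

For the lower bound, fix two labels and round each guess to the nearer
one. A wrong rounded guess had loss at least half their distance. So a
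predictor with factor $A$ gives a binary predictor with rate $2A$.

For the last claim, note that each router in the mixture chooses the end
of its path deterministically. Predict the label that receives the
largest total weight. When this is wrong, the randomized rule is wrong
with probability at least $1/2$.
\end{proof}

\subsection{Comparison to previous bounds}
\label{sect:comparison}

As above, $\phi$ denotes the minimum cut of $G$.

\begin{itemize}
\item
Routing on one spanning tree gives mistake rate $O(\log n)$ for unit
capacities~\cite{FK}. Averaging over a fractional packing of spanning
trees~\cite{NW} gives $\alpha(G)=O(\log n/\phi)$. Since
$\sigma(G)\ge1/\phi$, this shows $\alpha(G)=O(\log n)\,\sigma(G)$, the
best general converse that we know how to derive from earlier work.
Theorem~\ref{thm:main} removes the logarithm.

\item
Competitive online routing~\cite{AAFPW,AA} and oblivious
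routing~\cite{Rac} come within a factor $O(\log n)$ of the optimum on
each sequence. They therefore give congestion $O(\log n)\,\alpha(G)$. We
obtain $O(\alpha(G))$. Our comparison is with the worst sequence on the
given graph, and we make no claim about the ratio on each sequence.

\item
For unit capacities, the perceptron makes at most $4R_G\cut(\ell)+2$
mistakes, where $R_G$ is the largest effective resistance~\cite{HP}. Any
bound of the form $A\cut(\ell)+B$ implies $\sigma(G)\le A+(B+1)/\phi$,
by copying the first label until the first mistake. So every such bound,
however it is proved, is now also a congestion bound. For example,
$R_G\ge1/\phi$ gives $\alpha(G)=O(R_G)$.

\item
Cesa-Bianchi, Gentile and Vitale~\cite{CGV} and Herbster, Pasteris and
Ghosh~\cite{HPG} give algorithms that are optimal up to a constant on
unweighted trees, for each cut size. On trees this is stronger than an
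optimal rate. On general graphs, random spanning trees are optimal up to
logarithmic factors with respect to the resistance-weighted cut
size~\cite{CGVZ}. These algorithms can do better than ours on particular
labelings. Theorem~\ref{thm:predict} is optimal up to a constant among
bounds proportional to the cut size, on every graph.
\end{itemize}

\section{Open questions and discussions}

Our router splits flow. Some allowance for this is necessary, since
$\sigma(K_n)=\Theta(1/n)$ while a single path already has congestion
$1$. For unit capacities, is there always a deterministic router that
uses one path per request and has congestion $O(1+\sigma(G))$?

We have treated mistake bounds proportional to the cut size. A router
that may refuse $B$ requests gives a bound of the form $A\cut(\ell)+B$.
We do not know whether the converse holds for these bounds, with a
constant loss in both $A$ and $B$.

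Finally, the constant in Theorem~\ref{thm:main} is far too large for
practical use, and the router is not obtained from a predictor directly.
A direct conversion with a small constant would be of interest. So would
the exact value of $\sup_G\alpha(G)/\sigma(G)$.

\begin{thebibliography}{99}\small

\bibitem{AKR} A.~Agrawal, P.~Klein, and R.~Ravi. When trees collide: an
approximation algorithm for the generalized Steiner problem on networks.
\emph{SIAM J. Comput.}, 24, 1995.

\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing
and machine scheduling. \emph{J. ACM}, 44, 1997.

\bibitem{AA} B.~Awerbuch and Y.~Azar. Competitive multicast routing.
\emph{Wireless Networks}, 1, 1995.

\bibitem{CGV} N.~Cesa-Bianchi, C.~Gentile, and F.~Vitale. Fast and
optimal prediction on a labeled tree. In \emph{COLT}, 2009.

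\bibitem{CGVZ} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella.
Random spanning trees and the prediction of weighted graphs.
\emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{CF} P.~Chalermsook and J.~Fakcharoenphol. Simple distributed
algorithms for approximating minimum Steiner trees. In \emph{COCOON},
2005.

\bibitem{FK} J.~Fakcharoenphol and B.~Kijsirikul. Low congestion online
routing and an improved mistake bound for online prediction of graph
labeling. arXiv:0809.2075, 2008.

\bibitem{GK} N.~Garg and J.~K\"onemann. Faster and simpler algorithms
for multicommodity flow and other fractional packing problems.
\emph{SIAM J. Comput.}, 37, 2007.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. A general approximation
technique for constrained forest problems. \emph{SIAM J. Comput.}, 24,
1995.

\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.

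\bibitem{HL} M.~Herbster and G.~Lever. Predicting the labelling of a
graph via minimum $p$-seminorm interpolation. In \emph{COLT}, 2009.

\bibitem{HLP} M.~Herbster, G.~Lever, and M.~Pontil. Online prediction on
large diameter graphs. In \emph{NIPS}, 2008.

\bibitem{HPG} M.~Herbster, S.~Pasteris, and S.~Ghosh. Online prediction
at the limit of zero temperature. In \emph{NIPS}, 2015.

\bibitem{HP} M.~Herbster and M.~Pontil. Prediction on a graph with a
perceptron. In \emph{NIPS}, 2006.

\bibitem{HPW} M.~Herbster, M.~Pontil, and L.~Wainer. Online learning
over graphs. In \emph{ICML}, 2005.

\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut
theorems and their use in designing approximation algorithms.
\emph{J. ACM}, 46, 1999.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant
attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2, 1988.

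\bibitem{McS} E.~J. McShane. Extension of range of functions.
\emph{Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem{NW} C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning trees of
finite graphs. \emph{J. London Math. Soc.}, 36, 1961.

\bibitem{Rac} H.~R\"acke. Optimal hierarchical decompositions for
congestion minimization in networks. In \emph{STOC}, 2008.

\bibitem{VCGZ} F.~Vitale, N.~Cesa-Bianchi, C.~Gentile, and G.~Zappella.
See the tree through the lines: the Shazoo algorithm. In \emph{NIPS},
2011.

\end{thebibliography}

\end{document}
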